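# Margins and gauge functions for asymptotically independent angular and radial components

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a random vector can be written in polar coordinates whose radial and angular components are asymptotically independent. Mackay and Jonathan (2023) gave a criterion for two dimensions and fixed margins. We show that their criterion needs a further hypothesis, which we identify exactly, and we give a necessary and sufficient condition for asymptotic independence in any dimension. Our main result allows the margins to be chosen as well as the radius. It applies to densities which behave like $m(\mathbf w)r^{\beta(\mathbf w)}\exp(-r\lambda(\mathbf w))$ on exponential-tailed margins, with $\lambda$ smooth. Leaving aside radii given by weighted max norms, suitable margins and coordinates exist if and only if $\beta$ lies in an explicit space of dimension at most $d+1$, determined by $\nabla\lambda$. The margins must then be of Weibull type. For the positively correlated bivariate Gaussian copula, only powers of Gaussian margins work, up to bounded factors in the tail. For a simple trivariate vine copula, no margins and no gauge function work.

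## 1 Introduction

### 1.1 Motivation

This work considers two questions: (1) when can a radius be defined that is asymptotically independent (AI) of the angle; and (2) when can this be done if we may also transform the margins? Both matter for extrapolation. Suppose that we need the joint extremes of wave height and wind speed. If radius and angle decouple, one univariate tail and one angular distribution are enough. If they do not, a tail model is needed in every direction.

Wadsworth et al. (2017) built a bivariate model on the assumption that some margins and some norm give AI components. They verified this for several families of copula and noted that the margins are not unique. They did not characterise the copulas for which it holds. Later models let the radial tail depend on the angle. These include the truncated gamma model of Wadsworth and Campbell (2024), the semi-parametric angular-radial (SPAR) model of Mackay and Jonathan (2023), and the models of Papastathopoulos et al. (2023) and Leonelli and Gamerman (2026). The effect of marginal transformations on limit sets was studied by Balkema et al. (2010, 2012) and Nolde and Wadsworth (2022).

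The closest result to ours is Theorem 3.3 of Mackay and Jonathan (2023), which concerns question (1) in two dimensions. It states that generalised Pareto (GP) parameters free of the angle can be obtained if and only if, in some coordinate system, the shape is constant and the scale satisfies $\sigma(r,\mathbf w)\sim\alpha(\mathbf w)h(r)$. The proposed radius is $r/\alpha(\mathbf w)$.

We go beyond this in three ways. First, the product form is not sufficient and the proposed radius is not always the right one, so we give the exact statement. Second, angle-free parameters do not imply asymptotic independence, so we characterise the latter separately. Third, we answer question (2) for a class of densities with smooth limit sets. We are not aware of an earlier necessary condition that applies to all choices of margin.

### 1.2 Definitions

Let $\mathbf X\in\mathbb R^d$, $d\ge2$, have a density. Write $\|\cdot\|$ for the $L^1$ norm, and put $R=\|\mathbf X\|$ and $\mathbf W=\mathbf X/R$. A *gauge* on a cone is a continuous function $g$ that is homogeneous of order one and positive away from the origin. It defines the radius $S=g(\mathbf X)=R\,g(\mathbf W)$.

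The basic SPAR assumption, on a set of angles $\Omega$, is the following.

**(A1)** For each $\mathbf w\in\Omega$, the law of $R$ given $\mathbf W=\mathbf w$ is in the domain of attraction of a GP distribution. We denote the shape by $\xi(\mathbf w)$, the scale at threshold $r$ by $\sigma(r,\mathbf w)$, and the upper end point by $r_F(\mathbf w)$.

**Definition 1.** A gauge gives *angle-free parameters* on $\Omega$ if (A1) holds for $S$ with a shape, scale function and end point that do not depend on $\mathbf w$.

**Definition 2.** Let $\pi_s(\mathbf w)=\int_s^\infty f_{S,\mathbf W}(u,\mathbf w)\,du$. We say that $S$ and $\mathbf W$ are *AI on $\Omega$* if there are a continuous survivor function $\bar G$ and a continuous function $\nu>0$ such that
$$\pi_s(\mathbf w)/\bar G(s)\to\nu(\mathbf w)$$
locally uniformly on $\Omega$, as $s$ increases to the end point of $G$.

We write $RV_p$ for the functions regularly varying at infinity with index $p$. The notation $a\asymp b$ means that $a/b$ is bounded away from zero and infinity. Powers and inequalities for vectors are componentwise.

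### 1.3 Outline of the paper

Section 2 treats fixed margins. Section 3 allows the margins to vary and contains the main result, Theorem 3.2, followed by examples. Section 4 discusses the findings and their limits. All proofs are in Appendix A.

## 2 Effects of the choice of gauge function

In this section $\Omega$ is connected, (A1) holds on $\Omega$, and the angular density is continuous and positive there. Gauges are defined on the cone generated by $\Omega$. A change of gauge alters neither the angular density nor $\xi(\mathbf w)$, so we may take $\xi$ to be constant.

**Theorem 2.1 (Angle-free parameters).**

(a) *If $\xi>0$, every gauge gives angle-free parameters.*

(b) *If $r_F$ is finite, the only candidates are multiples of $g(\mathbf w)=1/r_F(\mathbf w)$. For $\xi<0$ these are gauges giving angle-free parameters if and only if $r_F$ is continuous.*

(c) *Suppose that $\xi=0$, $r_F\equiv\infty$ and $\sigma(r,\mathbf w)\sim\alpha(\mathbf w)h(r)$, where $\alpha$ and $h$ are positive and continuous and $\alpha$ is not constant. Then a gauge giving angle-free parameters exists if and only if $h\in RV_p$ for some $p<1$. It is unique up to a constant factor, and*
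$$S=R\,\alpha(\mathbf W)^{-1/(1-p)}.$$

If $\alpha$ is constant in (c), then $R$ itself has angle-free parameters. Otherwise the radius $R/\alpha(\mathbf W)$ is correct only when $p=0$.

**Example 1.** For a centred Gaussian vector, $\sigma(r,\mathbf w)\sim(\mathbf w^\top\Sigma^{-1}\mathbf w)^{-1}r^{-1}$. Thus $p=-1$, and the correct radius is $R/\sqrt{\alpha(\mathbf W)}$.

Now let $\mathbf W$ be uniform, with $\Pr(R>r\mid\mathbf W=\mathbf w)=\exp\{-\log^2(1+r)/(2\alpha(\mathbf w))\}$ and $\alpha$ positive, smooth and not constant. Then $\xi=0$ and $\sigma(r,\mathbf w)=\alpha(\mathbf w)(1+r)/\log(1+r)$. The product form holds, but $p=1$, so no gauge gives angle-free parameters. ∎

The next result needs no product form. Let $\mu(\zeta,\mathbf w)$ be the conditional quantile of $R$ at exceedance probability $\zeta$. Fix $\mathbf w_0\in\Omega$, and put $\mu_0=\mu(\zeta,\mathbf w_0)$ and $\sigma_0=\sigma(\mu_0,\mathbf w_0)$.

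**Theorem 2.2 (AI components on fixed margins).** *A gauge with AI components on $\Omega$ exists if and only if the limits*
$$g_0(\mathbf w)=\lim_{\zeta\to0}\frac{\mu_0}{\mu(\zeta,\mathbf w)},\qquad z(\mathbf w)=\lim_{\zeta\to0}\frac{g_0(\mathbf w)\mu(\zeta,\mathbf w)-\mu_0}{\sigma_0}$$
*exist locally uniformly and are continuous, with $g_0>0$ and $1+\xi z>0$. In that case the gauges with AI components are the multiples of $g_0$ if $\xi\le0$, and all gauges if $\xi>0$.*

The proof is a locally uniform version of the tail equivalence argument of Resnick (1971).

## 3 Effects of the choice of margins

### 3.1 Assumptions

Let $O=(0,\infty)^d$ and $\Delta=\{\mathbf w\in O:\|\mathbf w\|=1\}$. Let $\mathbf Y$ have a positive density $f$ on $O$. Typically $\mathbf Y$ has exponential margins, or is a vector with Laplace margins conditioned on one orthant. We assume that there is a gauge $\lambda$ on $[0,\infty)^d$ with the following properties.

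**(L1)** Locally uniformly in $\mathbf w\in\Delta$,
$$f(r\mathbf w)\sim m(\mathbf w)\,r^{\beta(\mathbf w)}\exp(-r\lambda(\mathbf w)),\qquad r\to\infty .$$
Here $m$ is positive and continuous, and $\beta$ and $\nabla\lambda$ are locally Lipschitz on $\Delta$. Each $\lambda_j=\partial\lambda/\partial y_j$ is non-zero on a dense subset of $\Delta$.

**(L2)** $\log\Pr(\lambda(\mathbf Y)>t)\sim-t$, and $f(\mathbf y)\ge\exp(-C\|\mathbf y\|)$ on $[1,\infty)^d$ for some $C$.

The expansion in (L1) is the one considered by Wadsworth and Campbell (2024) and Mackay and Jonathan (2023). Assumption (L2) gives crude control near the boundary. We extend $\beta$ to $O$ as a homogeneous function of order zero. After rescaling the components, we may assume that $\min\{\lambda(\mathbf y):y_j=1\}=1$ for each $j$. This holds automatically on exponential margins.

For $S=\lambda(\mathbf Y)$, (L1) gives $\pi_s(\mathbf w)\sim C(\mathbf w)s^{d-1+\beta(\mathbf w)}e^{-s}$. So $\lambda$ always gives angle-free parameters, but it gives AI components only when $\beta$ is constant. Any gauge not proportional to $\lambda$ gives exponential rates that vary with angle. The question is whether other margins can remove the variation in $\beta$.

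A *change of margins* is a vector $\mathbf X$ with $Y_j=H_j(X_j)$. Each $H_j:(0,x_j^F)\to(0,\infty)$ is an increasing, locally absolutely continuous bijection, and $x_j^F\le\infty$. The $H_j$ need not be equal, and nothing is assumed about their tails. From now on $S=g(\mathbf X)$ and $\mathbf W=\mathbf X/\|\mathbf X\|$, where $g$ is any gauge on $[0,\infty)^d$.

We require that the radial tail is represented in every direction.

**(F)** For every non-empty open $B\subset\Delta$, $\log\Pr(S>s,\mathbf W\in B)\sim\log\Pr(S>s)$ as $s$ increases to the end point of $S$.

Condition (F) holds whenever $\mathbf W\mid S>s$ converges weakly to a law with full support. In particular it holds under the assumption of Wadsworth et al. (2017), if their angular limit has full support. If the density of $\mathbf W\mid S>s$ converges locally uniformly to a positive continuous limit, then both (F) and Definition 2 hold.

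### 3.2 Possible margins and gauges

Condition (F) alone leaves little freedom. Let $\mathbf e_j$ be the $j$th unit vector.

**Theorem 3.1 (Form of the margins and gauge).** *Assume (L1) and (L2), and let a change of margins and a gauge satisfy (F). Then, for some $a_1,\dots,a_d>0$, one of the following holds.*

(a) *$g(\mathbf x)=\max_j a_jx_j$, and $\lambda(\mathbf e_j)=1$ for every $j$.*

(b) *All $x_j^F$ are infinite, and $\Psi(s)=-\log\Pr(S>s)$ is in $RV_\gamma$ for some $\gamma\in(0,\infty)$. Moreover $H_j(x)\sim a_j\Psi(x)$ and*
$$g(\mathbf x)=\lambda(a_1x_1^\gamma,\dots,a_dx_d^\gamma)^{1/\gamma}.$$

It is known that Weibull-type margins change a limit set by a power map (see Nolde and Wadsworth 2022). Theorem 3.1 is a converse. It shows, for example, that Pareto and lognormal margins never satisfy (F) in this class. We now state the main result.

**Theorem 3.2 (Margins and coordinates with AI components).** *Assume (L1) and (L2). The following are equivalent.*

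(i) *There are a change of margins and a gauge, other than a weighted max norm, such that (F) holds and $S$ and $\mathbf W$ are AI on $\Delta$.*

(ii) *There are $c_0\in\mathbb R$ and $\mathbf b,\mathbf c\in\mathbb R^d$ such that $\mathbf b\cdot\nabla\lambda$ is constant and*
$$\beta(\mathbf w)=c_0+\sum_{j=1}^d\Big(c_j+b_j\log\frac{w_j}{\lambda(\mathbf w)}\Big)\lambda_j(\mathbf w),\qquad\mathbf w\in\Delta. \tag{1}$$

*When (ii) holds, we can take $g=\lambda$ and, for large $x$,*
$$H_j(x)=x+c_j\log x+\tfrac12b_j\log^2x. \tag{2}$$
*The radial excesses then have a unit exponential limit at every angle. If $\lambda(\mathbf e_j)>1$ for some $j$, the exclusion of weighted max norms can be dropped from (i).*

If $1,\lambda_1,\dots,\lambda_d$ are linearly independent, then $\mathbf b=\mathbf 0$, and (ii) says that $\beta$ is an affine function of $\nabla\lambda$. In general, each linear relation among these functions removes one parameter from $(c_0,\mathbf c)$ and adds one to $\mathbf b$. So the admissible $\beta$ always form a space of dimension at most $d+1$.

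The margins are determined more precisely when $\lambda$ has no symmetries other than scaling.

**Proposition 3.3 (Uniqueness of the margins).** *Assume (L1) and (L2). Suppose that the only continuous solutions of*
$$\sum_jk_j(y_j)\lambda_j(\mathbf y)=\psi(\lambda(\mathbf y)),\qquad\mathbf y\in O, \tag{3}$$
*have $k_1(y)=\dots=k_d(y)=Ay$ for a constant $A$. Then $\mathbf b=\mathbf 0$ and $\mathbf c$ is unique in (1). Every change of margins in Theorem 3.2(i) satisfies*
$$H_j(x)=a_jx^\gamma+\gamma c_j\log x+O(1)$$
*for some $\gamma,a_1,\dots,a_d>0$.*

### 3.3 Examples

**Example 2 (Independence).** Here $\lambda=\|\cdot\|_1$ and $\beta=0$. By Theorem 3.1, any gauge satisfying (F) is a weighted $L^\gamma$ gauge with $0<\gamma\le\infty$. Wadsworth et al. (2017, §3.2) obtained $L^\gamma$ norms from generalised gamma and uniform margins. We see that no other type of gauge is possible. ∎

**Example 3 (Gaussian copula).** Let $\mathbf Z$ be centred Gaussian, with a non-singular correlation matrix $\Sigma$ whose entries are non-negative. Let $\mathbf Y$ be its transform to Laplace margins, conditioned on $O$. Mills' ratio gives $Z_j^2/2=Y_j-\frac12\log Y_j+\text{const}+o(1)$. Hence (L1) holds with
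$$\lambda(\mathbf y)=(\mathbf y^{1/2})^\top\Sigma^{-1}\mathbf y^{1/2},\qquad\beta=\tfrac12\sum_j\lambda_j-\tfrac d2 .$$
The same expansion holds on exponential margins, where it was found by Wadsworth and Campbell (2024). Assumption (L2) follows from $\sqrt{2Y_j}=Z_j+O(1)$. So (1) holds with $c_j=1/2$.

Take $d=2$ and correlation $\rho\in(0,1)$, so that $\lambda(\mathbf e_j)>1$. We check the hypothesis of Proposition 3.3. Solutions of (3) are smooth, by Lemma A.3. In the variables $z_j=\sqrt{y_j}$, equation (3) takes the form
$$u_1(z_1)q_1+u_2(z_2)q_2=\psi(q),\qquad q=z_1^2+z_2^2-2\rho z_1z_2,\quad q_j=\partial q/\partial z_j .$$
Apply $\partial_1^2\partial_2^2$ and write $P=q_1q_2$. This gives
$$\psi^{(4)}P^2+\psi'''\{8(1-\rho^2)q-12\rho P\}+(4+8\rho^2)\psi''=0 .$$
Since $P$ varies along each level curve of $q$, we get $\psi''=0$. Applying $\partial_1\partial_2$ instead now shows that $u_1$ and $u_2$ are affine. Comparing coefficients gives $u_j(z)=Az$, as required.

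Therefore, if any gauge gives (F) and AI components, then
$$\Pr(X_j>x)\asymp x^{-\gamma/2}\exp(-a_jx^\gamma).$$
This is the tail of a rescaled power of a Gaussian variable. ∎

**Example 4 (A vine copula for which no margins work).** Let $Y_1,Y_2,Y_3$ be a Markov chain with standard exponential margins. Let $(Y_1,Y_2)$ have a Gaussian copula with $\rho\in(0,1)$. Let $(Y_2,Y_3)$ have the inverted logistic survivor function $e^{-N}$, where $N=(y_2^2+y_3^2)^{1/2}$. Gauges of vine copulas were studied by Simpson et al. (2021).

The density is $f_{12}(y_1,y_2)\,y_2y_3(N^{-2}+N^{-3})e^{y_2-N}$. Let $\lambda_G$ be the bivariate gauge of Example 3. Put $a=(1-\rho^2)^{-1}$, $\tau=\sqrt{y_2/y_1}$ and $\tan\phi=y_3/y_2$. Then (L1) holds with
$$\lambda=\lambda_G(y_1,y_2)+N-y_2,\qquad\beta=a-1-\tfrac12a\rho(\tau+\tau^{-1}),$$
$$\lambda_1=a(1-\rho\tau),\qquad\lambda_2=a(1-\rho/\tau)-1+\cos\phi,\qquad\lambda_3=\sin\phi .$$

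We check (L2). Given $(Y_1,Y_2)$, the variable $N-Y_2$ is stochastically smaller than a unit exponential variable. For the underlying Gaussian pair, $\sqrt{2Y_j}=\max(Z_j,0)+O(1)$, and taking positive parts does not increase $q(\mathbf Z)$. So $\lambda_G(Y_1,Y_2)^{1/2}\le(aq(\mathbf Z)/2)^{1/2}+C$, and $aq(\mathbf Z)/2$ is unit exponential. Thus $\mathbb E\,e^{\theta\lambda(\mathbf Y)}<\infty$ for all $\theta<1$. The two lower bounds in (L2) follow from the form of the density.

The functions $1,\tau,\tau^{-1},\cos\phi,\sin\phi$ are linearly independent, so $\mathbf b=\mathbf 0$ in (1). The coefficient of $\tau^{-1}$ requires $c_2=1/2$, while that of $\cos\phi$ requires $c_2=0$. Also $\lambda(\mathbf e_1)=a>1$. So this copula has angle-free parameters on exponential margins, yet no change of margins and no gauge give (F) and AI components. ∎

**Example 5 (A bivariate case).** Let $f(\mathbf y)\propto(1+\|\mathbf y\|)^{w_1w_2}\exp(-\lambda_G(\mathbf y))$, where $\mathbf w=\mathbf y/\|\mathbf y\|$. Assumptions (L1) and (L2) hold with $\beta=w_1w_2$. Again $\mathbf b=\mathbf 0$, and the right side of (1) is a combination of $1$, $\tau$ and $\tau^{-1}$. Such a combination is constant or unbounded, and $\beta$ is neither. So the conclusion of Example 4 holds here too. ∎

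## 4 Discussion and conclusions

### 4.1 Main findings

On fixed margins, a product form for the GP scale leads to angle-free parameters only under the conditions of Theorem 2.1. Asymptotic independence requires the quantile condition of Theorem 2.2.

Under (L1) and (L2), the freedom to choose margins absorbs at most $d+1$ dimensions of variation in $\beta$. Mackay and Jonathan (2023) argued that SPAR models cover more distributions than models with AI components. Examples 4 and 5 prove this, for Definition 2 with (F), even when the latter models may use arbitrary margins and non-convex gauges.

### 4.2 Implications for statistical inference

In a truncated gamma model for the radius, the rate is $\lambda(\mathbf w)$ and the shape is $d+\beta(\mathbf w)$. When (1) holds, the transformation (2) removes the angular variation from the leading terms of the radial tail. When (1) fails, no marginal transformation covered by Theorem 3.2 gives AI components.

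### 4.3 Future work

Theorem 3.2 concerns locally uniform convergence on the open simplex. It does not say whether angular mass escapes to the boundary, which is not determined by $\lambda$ and $\beta$. Under weak convergence alone we have proved Theorem 3.1, but not the necessity of (1).

We have also not classified the weighted max norms in Theorem 3.1(a). Gauges $\lambda$ with cusps, which include those of asymptotically dependent copulas, are outside (L1).

## References

Balkema, A. A., Embrechts, P. and Nolde, N. (2010). Meta densities and the shape of their sample clouds. *J. Multivariate Anal.* 101, 1738–1754.

Balkema, G., Embrechts, P. and Nolde, N. (2012). Sensitivity of the limit shape of sample clouds from meta densities. *Bernoulli* 18, 1386–1404.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

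Hyers, D. H. (1941). On the stability of the linear functional equation. *Proc. Natl. Acad. Sci. USA* 27, 222–224.

Járai, A. (2005). *Regularity Properties of Functional Equations in Several Variables*. Springer.

Leonelli, M. and Gamerman, D. (2026). Self-thresholding angular-radial models of extremal dependence. arXiv:2610.33238.

Mackay, E. and Jonathan, P. (2023). Modelling multivariate extremes through angular-radial decomposition of the density function. arXiv:2310.12711.

Nolde, N. and Wadsworth, J. L. (2022). Linking representations for multivariate extremes via a limit set. *Adv. Appl. Probab.* 54, 688–717.

Papastathopoulos, I., De Monte, L., Campbell, R. and Rue, H. (2023). Statistical inference for radial generalised Pareto distributions and return sets in geometric extremes. arXiv:2310.06130.

Resnick, S. I. (1971). Tail equivalence and its applications. *J. Appl. Probab.* 8, 136–156.

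Simpson, E. S., Wadsworth, J. L. and Tawn, J. A. (2021). A geometric investigation into the tail dependence of vine copulas. *J. Multivariate Anal.* 184, 104736.

Wadsworth, J. L. and Campbell, R. (2024). Statistical inference for multivariate extremes via a geometric approach. *J. R. Stat. Soc. B* 86, 1243–1265.

Wadsworth, J. L., Tawn, J. A., Davison, A. C. and Elton, D. M. (2017). Modelling across extremal dependence classes. *J. R. Stat. Soc. B* 79, 149–175.

## Appendix A: Proofs

We use the following univariate facts (de Haan and Ferreira 2006, §§1.1–1.2). In a GP domain of attraction, the scale function is unique up to asymptotic equivalence, and
$$\bar F(r+z\sigma(r))/\bar F(r)\to(1+\xi z)^{-1/\xi}$$
locally uniformly on $\{1+\xi z>0\}$, with limit $e^{-z}$ when $\xi=0$. Also $\sigma(r)\sim\xi r$ if $\xi>0$, and $\sigma(r)\sim-\xi(r_F-r)$ if $\xi<0$. If $\xi\le0$ and $r_F>0$, then $\sigma(r)/r\to0$.

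### Proof of Theorem 2.1

Given $\mathbf W=\mathbf w$, the variable $S$ has end point $g(\mathbf w)r_F(\mathbf w)$ and scale $g(\mathbf w)\sigma(s/g(\mathbf w),\mathbf w)$. Parts (a) and (b) follow from the facts above.

For (c), put $k(r)=h(r)/r$, which tends to zero. The parameters are angle-free exactly when
$$\alpha(\mathbf w)\,k(s/g(\mathbf w))\sim\alpha(\mathbf w_0)\,k(s/g(\mathbf w_0))\quad\text{for all }\mathbf w\in\Omega .$$
Suppose that this holds. Since $\alpha$ is not constant, neither is $g$. So $g(\mathbf w_0)/g(\mathbf w)$ fills an interval, and $k(us)/k(s)$ has a finite positive limit for every $u$ in that interval.

A measurable function with this property on a set of $u$ of positive measure is regularly varying (Bingham et al. 1987, Theorem 1.4.1). Write $k\in RV_{p-1}$. The display then says that $\alpha g^{1-p}$ is constant, so $p\ne1$. As $k\to0$, we have $p<1$. The converse follows by substitution. ∎

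### Proof of Theorem 2.2

Scale $g$ so that $g(\mathbf w_0)=1$, and let $\bar G=\bar F_{R|\mathbf W}(\cdot\,|\,\mathbf w_0)$. All limits below are locally uniform in $\mathbf w$. Definition 2 holds exactly when $\bar F_{S|\mathbf W}(s|\mathbf w)/\bar G(s)\to\theta(\mathbf w)$ for some positive continuous $\theta$.

Let $s_\zeta=g(\mathbf w)\mu(\zeta,\mathbf w)$ be the conditional quantile of $S$. The last condition is equivalent to
$$\bar G(s_\zeta)/\zeta\to1/\theta(\mathbf w).$$
Indeed, the first condition places $s_\zeta$ between the points where $\bar G=(1\pm\varepsilon)\zeta/\theta$. The second places $s$ between the quantiles $s_\zeta$ with $\zeta=(1\pm\varepsilon)\theta\bar G(s)$.

The monotone functions $z\mapsto\bar G(\mu_0+z\sigma_0)/\zeta$ converge to the strictly decreasing function $(1+\xi z)^{-1/\xi}$. So the display holds for some $\theta$ exactly when $(s_\zeta-\mu_0)/\sigma_0$ converges to a continuous $z_g$ with $1+\xi z_g>0$.

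If $\xi\le0$, then $\sigma_0/\mu_0\to0$, which forces $g=g_0$. If $\xi>0$, then $\sigma_0\sim\xi\mu_0$, and the condition says that $\mu_0/\mu(\zeta,\mathbf w)$ has a positive continuous limit. This does not involve $g$, and it gives $z=0$ for $g=g_0$. ∎

### Proof of Theorem 3.1

**Step 1: properties of $\lambda$.** Assumptions (L1) and (L2) give
$$-\log\Pr(\mathbf Y\in tA)\sim t\inf_A\lambda$$
for every box $A\subset O$ with non-empty interior that is bounded away from the origin. In particular,
$$-\log\Pr(Y_j>t)\sim t,\qquad-\log\Pr(\mathbf Y>t\mathbf y)\sim t\Lambda(\mathbf y),\qquad\Lambda(\mathbf y)=\min_{\mathbf z\ge\mathbf y}\lambda(\mathbf z),$$
as in Nolde and Wadsworth (2022). The function $\Lambda$ is non-decreasing and homogeneous, and hence continuous on $O$.

Let $\kappa=\Lambda(\mathbf 1)$. We have $\lambda\ge\|\cdot\|_\infty$, so $\kappa\ge1$. If $\kappa=1$, then $\lambda(\mathbf y)-y_j$ has a minimum at $\mathbf 1$ for every $j$. This gives $\nabla\lambda(\mathbf 1)=\mathbf e_j$ for every $j$, which is impossible. So $\kappa>1$.

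Let $\mathbf y^*\in O$ maximise $\prod y_j$ on $\{\lambda\le1\}$. Then $\lambda_j(\mathbf y^*)=1/(dy_j^*)>0$. Suppose that $\mathbf y\to\mathbf y^*$, $\mathbf z\ge\mathbf y$ and $\lambda(\mathbf z)\le\lambda(\mathbf y)$. Then $\prod z_j\le\lambda(\mathbf y)^d\prod y_j^*$, so $\mathbf z\to\mathbf y^*$, and eventually $\mathbf z=\mathbf y$.

Hence there is an open convex cone $\mathcal C$ on which $\Lambda=\lambda$ and all the partial derivatives are positive. The set $\mathcal E=\{\Lambda(\mathbf y)/y_1:\mathbf y\in\mathcal C\}$ is an open interval in $(1,\infty)$. So the union of its $n$-fold products, $n\ge1$, contains a half-line.

**Step 2: bounded radius.** Suppose that $S$ has a finite end point $s_F$. Then $\mathbf X$ is bounded, and we rescale so that $s_F=x_j^F=1$. The support of $\mathbf X$ is the unit cube, so $g\le\|\cdot\|_\infty$. By (F), every open set of directions contains points of the cube with $g$ arbitrarily close to one. So $g=\|\cdot\|_\infty$. We return to this case in Step 4.

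**Step 3: comparison of tails.** Suppose that $s_F=\infty$. By (F), every $X_j$ is unbounded. Rescale so that $\max\{x_j:g(\mathbf x)\le1\}=1$ for each $j$, and put $g_*(\mathbf x)=\min_{\mathbf z\ge\mathbf x}g(\mathbf z)$.

Fix $\varepsilon>0$. The event $\{X_j>r\}$ is contained in $\{S>r\}$, and it contains $\{S>(1+\varepsilon)r,\mathbf W\in B\}$ for some open $B$. A similar statement holds for $\{\mathbf X>r\mathbf x\}$. By (F) and Step 1,
$$(1+o(1))\Psi(r)\le H_j(r)\le(1+o(1))\Psi((1+\varepsilon)r), \tag{A.1}$$
$$\Psi(rg_*(\mathbf x))\le-\log\Pr(\mathbf X>r\mathbf x)\le(1+o(1))\Psi((1+\varepsilon)rg_*(\mathbf x)). \tag{A.2}$$
Let $\kappa_*=g_*(\mathbf 1)\ge1$. The quantity $-\log\Pr(\mathbf X>r\mathbf 1)$ lies between $(\kappa+o(1))\min_jH_j(r)$ and $(\kappa+o(1))\max_jH_j(r)$. Therefore
$$(\kappa+o(1))\Psi(r)\le\Psi((1+\varepsilon)\kappa_*r),\qquad\Psi(\kappa_*r)\le(\kappa+o(1))\Psi((1+\varepsilon)r). \tag{A.3}$$

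**Step 4: the max norm.** Suppose that $\kappa_*=1$. Iterating (A.3) shows that $\Psi(ur)/\Psi(r)\to\infty$ for every $u>1$.

If $g\ne\|\cdot\|_\infty$, there is a closed box $A\subset(0,1)^d$, with non-empty interior, on which $g>1$. Then $\Pr(\mathbf X\in rA)\le e^{-\Psi(r)}$. By (A.1), the image of $rA$ under $(H_1,\dots,H_d)$ lies in $[1,\infty)^d$, its sides tend to infinity, and its points have norm $o(\Psi(r))$. By (L2) its probability is at least $e^{-o(\Psi(r))}$. This is a contradiction, so $g=\|\cdot\|_\infty$.

Both here and in Step 2, $H_i(x/2)=o(H_j(x))$ as $x\to s_F$, for all $i,j$. Let $B=\{\mathbf w:w_i<w_j/2\text{ for all }i\ne j\}$. On $\{S>s,\mathbf W\in B\}$ we have $Y_j>H_j(s)$ and $Y_i=o(Y_j)$ for $i\ne j$. So (L2) gives
$$-\log\Pr(S>s,\mathbf W\in B)\ge(\lambda(\mathbf e_j)-o(1))H_j(s).$$
But $-\log\Pr(S>s)\le-\log\Pr(X_j>s)\sim H_j(s)$. By (F), $\lambda(\mathbf e_j)\le1$, and so $\lambda(\mathbf e_j)=1$. This is case (a).

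**Step 5: a limiting equation.** Suppose that $\kappa_*>1$. By Helly's theorem, any sequence tending to infinity has a subsequence $r_n$ along which $\Psi(r_nx)/\Psi(r_n)\to K(x)$ for all $x>0$. By (A.3), $0<K<\infty$, $K(0+)=0$ and $K(\infty)=\infty$. By (A.1), $H_j(r_nx)/\Psi(r_n)\to K(x)$ at continuity points of $K$.

We apply functions of one variable to vectors componentwise. If all the $x_j$ are continuity points, (A.2) gives
$$K(g_*(\mathbf x))\le\Lambda(K(\mathbf x))\le K(g_*(\mathbf x)+).$$
Let $\Gamma=\{(x,y):K(x-)\le y\le K(x+)\}$. Approximating $\mathbf x$ from above and from below, we obtain
$$(x_j,y_j)\in\Gamma\text{ for all }j\quad\Longrightarrow\quad(g_*(\mathbf x),\Lambda(\mathbf y))\in\Gamma. \tag{A.4}$$

*$K$ is continuous.* Let $U$ be the union of the intervals $(K(x-),K(x+))$. Take $\mathbf y\in\mathcal C$ with $y_1\in U$, and choose $\mathbf x$ as in (A.4). We can vary $y_1$ slightly without changing $\mathbf x$. Then $\Lambda(\mathbf y)$ runs through an open interval, so $\Lambda(\mathbf y)\in U$.

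Thus $U\mathcal E\subset U$, and $U$ is either empty or contains a half-line. It is a disjoint union of bounded open intervals, so it is empty. Now (A.4) reads $\Lambda(K(\mathbf x))=K(g_*(\mathbf x))$.

*$K$ is strictly increasing.* Suppose that $[x_1,x_1']$ is a maximal interval of constancy, with $x_1<x_1'$. Choose $x_2,\dots,x_d$ so that $K(\mathbf x)\in\mathcal C$ and $\Lambda(K(\mathbf x))$ is not one of the countably many values that $K$ takes on intervals. Put $\mathbf x'=(x_1',x_2,\dots,x_d)$. Then $g_*(\mathbf x)=g_*(\mathbf x')$.

By homogeneity, $\Lambda(K(u\mathbf x))=\Lambda(K(u\mathbf x'))$ for all $u>0$. For $u$ slightly above one, both arguments lie in $\mathcal C$ and differ in the first coordinate only. This is a contradiction.

*$K$ is a power.* Fix $u>0$ and put $\varphi(y)=K(uK^{-1}(y))$. Then $\Lambda(\varphi(\mathbf y))=\varphi(\Lambda(\mathbf y))$. Taking $\mathbf y$ on the diagonal gives $\varphi(\kappa y)=\kappa\varphi(y)$. So $\varphi(y)/y$ attains its maximum $M$ on a set $Z$ with $\kappa Z=Z$.

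If $\mathbf y\in\mathcal C$ and $\Lambda(\mathbf y)\in Z$, then $\Lambda(\varphi(\mathbf y))=\Lambda(M\mathbf y)$ and $\varphi(\mathbf y)\le M\mathbf y$. As $\Lambda$ is strictly increasing near $M\mathbf y$, this forces $y_1\in Z$. Thus $Z/\mathcal E\subset Z$. So $Z$ contains an interval $(0,\varepsilon)$, and therefore $Z=(0,\infty)$.

It follows that $K(ux)=K(u)K(x)$. Hence $K(x)=x^\gamma$, where $\kappa_*^\gamma=\kappa$. The limit does not depend on the subsequence, so $\Psi\in RV_\gamma$. By (A.1), $H_j\sim\Psi$.

**Step 6: the gauge.** Let $A$ be a small open box around $\mathbf x\in O$. By Steps 1 and 5,
$$-\log\Pr(\mathbf X\in rA)\sim\Psi(r)\inf_{\mathbf z\in A}\lambda(\mathbf z^\gamma).$$
The event is contained in $\{S\ge r\inf_Ag\}$. It contains $\{rg(\mathbf x)<S\le rs',\mathbf W\in B\}$ for some $s'>g(\mathbf x)$ and some open $B$. By (F),
$$(\inf_Ag)^\gamma\le\inf_{\mathbf z\in A}\lambda(\mathbf z^\gamma)\le g(\mathbf x)^\gamma .$$
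Shrinking $A$ gives $g(\mathbf x)^\gamma=\lambda(\mathbf x^\gamma)$. Undoing the rescaling gives (b). ∎

### Preliminary results for Theorem 3.2

Let $O^*$ be the subset of $O$ on which no $\lambda_j$ vanishes. It is a dense open cone. We use the following consequence twice. For any $j$, any $a>0$ and any open interval $I\subset(0,\infty)$, the set $O^*$ contains a point with $x_j=a$ and all other coordinates in $I$.

**Lemma A.1.** *Assume (L1), and let $S=\lambda(\mathbf X)$ and $\mathbf W$ be AI on $\Delta$. Suppose that $H_j\sim\Psi$ and $-\log\bar G\sim\Psi$, where $\Psi\in RV_1$. Put $t=\Psi(r)$ and $H^r(\mathbf x)=(H_j(rx_j)/t)_{j\le d}$. Then there are continuous functions $\psi_r$ such that, locally uniformly on $O^*$,*
$$\lambda(H^r(\mathbf x))-\frac{\log t}{t}\,\beta(H^r(\mathbf x))=\psi_r(\lambda(\mathbf x))+O(1/t). \tag{A.5}$$

*Proof.* We compute the probability of a box in two ways. Note that $H^r$ tends to the identity locally uniformly.

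Fix $\mathbf x^\circ\in O^*$, and let $\boldsymbol\iota$ be the vector of signs of $\nabla\lambda(\mathbf x^\circ)$. Choose $\delta$ so that the closed cube of half-side $3\delta$ around $\mathbf x^\circ$ lies in $O^*$. For $\|\mathbf x-\mathbf x^\circ\|_\infty\le\delta$, let $A$ be the box with opposite vertices $\mathbf x$ and $\mathbf x^\circ+2\delta\boldsymbol\iota$. Put $s=\lambda(\mathbf x)$. On $A$ we have $\lambda(\mathbf z)-s\asymp\|\mathbf z-\mathbf x\|$. All the estimates below are uniform in $\mathbf x$.

First, let $\lambda^t=\lambda-t^{-1}(\log t)\beta$. On the box $H^r(A)$, (L1) gives $f(t\mathbf y)\asymp\exp(-t\lambda^t(\mathbf y))$. Since $\beta$ is Lipschitz, $\lambda^t(\mathbf y)-\lambda^t(H^r(\mathbf x))\asymp\|\mathbf y-H^r(\mathbf x)\|$ on this box. Integrating,
$$\Pr(\mathbf X\in rA)=t^d\int_{H^r(A)}f(t\mathbf y)\,d\mathbf y\asymp\exp\{-t\lambda^t(H^r(\mathbf x))\}. \tag{A.6}$$

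Second, a ray with direction $\mathbf w$ that meets $A$ does so in a segment $u_1(\mathbf w)\le\lambda\le u_2(\mathbf w)$. So $\Pr(\mathbf X\in rA)$ is the integral of $\pi_{ru_1(\mathbf w)}(\mathbf w)-\pi_{ru_2(\mathbf w)}(\mathbf w)$ over these directions. Let $J$ be the measure with density $\nu$, and let $rT$ have distribution $G$. Put
$$B(u)=\{\mathbf w:u_1\le u\le u_2\},\qquad B'(u)=\{\mathbf w:u_1\le u\}.$$
Definition 2 and Fubini's theorem give
$$\Pr(\mathbf X\in rA)=\mathbb E\,J(B(T))+o(1)\,\mathbb E\,J(B'(T)).$$

Both sets are empty for $u<s$. For $u\ge s$, the points of $A$ with $\lambda\le u$ are within $C(u-s)$ of $\mathbf x$. Hence
$$J(B(u))\le J(B'(u))\le C\min(u-s,1)^{d-1}.$$
Now let $s<u\le s+\eta$, with $\eta$ small and fixed. Choose $v$ with $\lambda(\mathbf x+v\boldsymbol\iota)=u$. Then $v\asymp u-s$, and the cube of half-side $v$ around $\mathbf x+v\boldsymbol\iota$ lies in $A$. The map $\mathbf w\mapsto u\mathbf w/\lambda(\mathbf w)$ is locally Lipschitz, so $J(B(u))\ge C^{-1}(u-s)^{d-1}$.

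Define $P_r(s)=\mathbb E[\min(T-s,1)^{d-1};\,T>s]$. Since $-\log\bar G\in RV_1$, the contribution of $T>s+\eta$ is at most
$$\bar G(r(s+\eta))=o\big(\bar G(r(s+\eta/2))\big)=o(P_r(s)).$$
Therefore $\Pr(\mathbf X\in rA)\asymp P_r(\lambda(\mathbf x))$. Comparing with (A.6) gives (A.5) with $\psi_r=-t^{-1}\log P_r$, which does not depend on $\mathbf x^\circ$. ∎

We next study the linearisation of (A.5). For $k=(k_1,\dots,k_d)$, put
$$Lk(\mathbf x)=\sum_jk_j(x_j)\lambda_j(\mathbf x).$$
For $n\ge2$, let $I_n=[1/n,n]$ and $Q_n=I_n^d\cap O^*$. Let $V_n$ be the space of $k\in C(I_n)^d$ such that $Lk$ is a function of $\lambda$ on $Q_n$, with the supremum norm. Let $V$ be the space of continuous solutions $k$ of (3).

The next proof uses the standard method of gaining regularity by integrating a functional equation (see Járai 2005).

**Lemma A.2.** *Let $(k^r)$ be a bounded sequence in $C(I_n)^d$. Suppose that $Lk^r=F+\psi_r\circ\lambda+o(1)$ uniformly on compact subsets of $Q_n$, where $F$ is continuous and the $\psi_r$ are measurable. Then a subsequence converges uniformly, and for its limit $k$, the function $Lk-F$ is a function of $\lambda$ on $Q_n$.*

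*Proof.* Fix $a\in I_n$. Choose a point of $O^*$ with $x_1=a$ and all other coordinates in the interior of $I_n$. Hold $x_3,\dots,x_d$ fixed, and let $(x_1,x_2)$ vary in a small rectangle in $I_n^2$ around this point. The functions $\psi_r\circ\lambda$ are uniformly bounded there.

Let $\omega(x_2)$ be a continuous probability density supported in the interior of the range of $x_2$. Then
$$k_1^r(x_1)=\int\Big[\psi_r(\lambda(\mathbf x))+F(\mathbf x)-\sum_{i\ge2}k_i^r(x_i)\lambda_i(\mathbf x)\Big]\frac{\omega(x_2)}{\lambda_1(\mathbf x)}\,dx_2+o(1).$$
In the first term substitute $u=\lambda(\mathbf x)$, which is allowed because $\lambda_2\ne0$. Each term is then the integral of a bounded function against a fixed kernel that is jointly continuous. So near $a$, the function $k_1^r$ is within $o(1)$ of an equicontinuous family.

The same holds for every component and every $a$. A finite cover of $I_n$ and the Arzelà–Ascoli theorem give the subsequence. The last claim follows by comparing two points of $Q_n$ with equal $\lambda$. ∎

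**Lemma A.3.** *The space $V$ is finite-dimensional, consists of smooth functions, and is invariant under $D=x\,d/dx$. For all large $n$, restriction is a bijection from $V$ to $V_n$. If $v\in V$ and $D^\ell v=0$ for some $\ell$, then $v$ is constant.*

*Proof.* By Lemma A.2 the unit ball of $V_n$ is compact, so $V_n$ is finite-dimensional.

We show that restriction from $V_{n+1}$ to $V_n$ is injective. Suppose that all components of $k\in V_{n+1}$ vanish on $(a,a')$, where $a'<n+1$. Choose $\mathbf x\in O^*$ with $x_j=a'$ and all other coordinates in $(a,a')$. We can decrease $x_j$ slightly and adjust another coordinate to keep $\lambda$ fixed. So $\lambda(\mathbf x)$ lies in the open set $\lambda((a,a')^d\cap O^*)$. At any point of $Q_{n+1}$ where $\lambda$ takes a value in this set, $Lk=0$.

Increasing $x_j$ slightly therefore gives $k_j(x_j)\lambda_j=0$. So every $k_j$ vanishes beyond $a'$. The same argument applies at $a$, which proves injectivity.

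The dimensions of the $V_n$ are thus non-increasing, and the restrictions are bijective for large $n$. Each element of $V_n$ then extends to $(0,\infty)$. The extension solves (3) on $O^*$, and hence on $O$ by continuity.

Since the $\lambda_j$ are homogeneous of order zero, $V$ is invariant under the dilations $k(x)\mapsto k(ux)$. On any finite-dimensional invariant space of continuous functions, dilations act as $\exp(\mathsf A\log u)$ for a linear map $\mathsf A$. So the elements are smooth and $D=\mathsf A$.

Suppose that the last claim fails. Then some $v\in V$ has $Dv=\mathbf b$, a non-zero constant vector in $V$. So $v_j=b_j\log x+c_j$. The function $\mathbf b\cdot\nabla\lambda$ is a function of $\lambda$ and is homogeneous of order zero, so it equals a constant $b_0$. Hence, for small $u$,
$$\lambda(\mathbf x+u\mathbf b)=\lambda(\mathbf x)+ub_0,\qquad\nabla\lambda(\mathbf x+u\mathbf b)=\nabla\lambda(\mathbf x).$$
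Write $Lv=v_0\circ\lambda$. Evaluating along a ray shows that $v_0$ is smooth. Then
$$\sum_jv_j(x_j+ub_j)\lambda_j(\mathbf x)=v_0(\lambda(\mathbf x)+ub_0).$$
Differentiating $\ell$ times at $u=0$ shows that $(b_j^{\ell+1}x^{-\ell})_j\in V$ for every $\ell\ge1$. This contradicts finite dimension. ∎

For $v\in V$ with $Lv=v_0\circ\lambda$, let $\Phi_j^v$ be the time-one map of $\dot y=v_j(y)$, for $j=0,\dots,d$. Put $\Phi^v=(\Phi_1^v,\dots,\Phi_d^v)$. For $y$ in a compact subset of $(0,\infty)$ and small $v$, these maps are smooth in $(v,y)$, and $\Phi_j^v(y)=y+v_j(y)+O(\|v\|^2)$. Along the flow, $\lambda$ satisfies $\dot\lambda=v_0(\lambda)$. Therefore
$$\lambda(\Phi^v(\mathbf y))=\Phi_0^v(\lambda(\mathbf y)). \tag{A.7}$$

The next lemma says that an approximate symmetry of $\lambda$ is close to an exact one.

**Lemma A.4.** *Let $H^r$ be as in Lemma A.1. Suppose that $\lambda\circ H^r=\psi_r\circ\lambda+O(\varepsilon_r)$ locally uniformly on $O^*$, where $\psi_r$ is continuous and $0<\varepsilon_r\to0$. For each large $n$ there are $v_r\to0$ in $V$ such that, on $I_n$,*
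$$k^r:=\Phi^{v_r}\circ H^r-\mathrm{id}=O(\varepsilon_r).$$

*Proof.* Use the supremum norm on $I_n$. Choose a closed ball around zero in $V$ on which $\|\Phi^v-\mathrm{id}\|\ge\|v\|/2$. Let $v_r$ minimise $\|\Phi^v\circ H^r-\mathrm{id}\|$ over this ball, and call the minimum $M_r$. Then $M_r\le\|H^r-\mathrm{id}\|\to0$, and hence $v_r\to0$.

By (A.7), $\lambda(\mathbf x+k^r(\mathbf x))=\Phi_0^{v_r}(\psi_r(\lambda(\mathbf x)))+O(\varepsilon_r)$. Expanding the left side gives
$$Lk^r=\tilde\psi_r\circ\lambda+O(\varepsilon_r)+o(M_r),\qquad\tilde\psi_r=\Phi_0^{v_r}\circ\psi_r-\mathrm{id},$$
on compact subsets of $Q_n$.

Suppose that $M_r/\varepsilon_r\to\infty$ along a sequence. By Lemmas A.2 and A.3, $k^r/M_r$ converges along a subsequence to some $v\in V$. Then
$$\Phi^{v_r-M_rv}\circ H^r-\mathrm{id}=k^r-M_rv+o(M_r)=o(M_r).$$
This contradicts the minimality of $M_r$. ∎

### Proof of Theorem 3.2

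**(i) implies (ii).** Case (b) of Theorem 3.1 applies. Replace $X_j$ by $a_jX_j^\gamma$. This replaces $S$ by $S^\gamma$ and changes $\mathbf W$ by a diffeomorphism of $\Delta$. It therefore preserves (F) and Definition 2.

We may thus assume that $g=\lambda$ and $H_j\sim\Psi\in RV_1$. By (F), $-\log\bar G\sim\Psi$. With $\varepsilon_r=(\log t)/t$, Lemma A.1 gives
$$\lambda\circ H^r=\psi_r\circ\lambda+\varepsilon_r\beta+o(\varepsilon_r).$$
Take $v_r$ and $k^r=O(\varepsilon_r)$ from Lemma A.4. Apply $\Phi_0^{v_r}$ to both sides and use (A.7). The derivative of $\Phi_0^{v_r}$ tends to one locally uniformly, so
$$L(k^r/\varepsilon_r)=\beta+(\tilde\psi_r/\varepsilon_r)\circ\lambda+o(1).$$
By Lemma A.2, there is $k\in C(I_n)^d$ such that $Lk-\beta$ is a function of $\lambda$ on $Q_n$.

Two such solutions differ by an element of $V_n$, which extends to $V$. So the solutions for successive $n$ can be made consistent. This gives continuous functions $k_j$ and $\psi$ on $(0,\infty)$ with
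$$Lk-\beta=\psi\circ\lambda\quad\text{on }O. \tag{A.8}$$

Since $\beta$ is homogeneous of order zero, $k(u\,\cdot)-k\in V$ for every $u>0$. So $V+\mathbb Rk$ is invariant under dilations, $k$ is smooth, and $Dk\in V$.

The space $V$ is the direct sum of a subspace on which $D$ is nilpotent and one on which $D$ is invertible. After subtracting an element of $V$ from $k$, we may assume that $Dk$ lies in the first subspace. By Lemma A.3, $Dk$ is then a constant vector $\mathbf b\in V$.

Thus $\mathbf b\cdot\nabla\lambda$ is constant and $k_j(x)=b_j\log x+c_j$. Evaluating (A.8) at $\mathbf w/\lambda(\mathbf w)$ gives (1), with $c_0=-\psi(1)$.

**(ii) implies (i).** Let $b_0=\mathbf b\cdot\nabla\lambda$ and $g=\lambda$. Extend (2) to an increasing $C^1$ bijection of $(0,\infty)$, and write $H=(H_1,\dots,H_d)$.

Let $\mathbf z$ range over a compact subset of $O\cap\{\lambda=1\}$. We have $H(s\mathbf z)=s\mathbf z+O(\log^2s)$. Since $\nabla\lambda$ is locally Lipschitz, Taylor's theorem and (1) give
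$$\lambda(H(s\mathbf z))=s+\tfrac12b_0\log^2s+(\beta(\mathbf z)-c_0)\log s+\chi(\mathbf z)+o(1),$$
where $\chi(\mathbf z)=\sum_j(c_j\log z_j+\frac12b_j\log^2z_j)\lambda_j(\mathbf z)$. Also $\{\beta(H(s\mathbf z))-\beta(\mathbf z)\}\log s\to0$ and $H_j'\to1$. By (L1),
$$f_{\mathbf X}(s\mathbf z)\sim m(\mathbf z/\|\mathbf z\|)\,\|\mathbf z\|^{\beta(\mathbf z)}e^{-\chi(\mathbf z)}\;s^{c_0}\exp\!\big(-s-\tfrac12b_0\log^2s\big). \tag{A.9}$$

Now $f_{S,\mathbf W}(s,\mathbf w)=s^{d-1}\lambda(\mathbf w)^{-d}f_{\mathbf X}(s\mathbf w/\lambda(\mathbf w))$. So this density factorises asymptotically, locally uniformly in $\mathbf w$. Integrating in $s$ gives Definition 2, with
$$\bar G(s)\sim s^{d-1+c_0}\exp(-s-\tfrac12b_0\log^2s).$$
The excesses therefore have a unit exponential limit.

Finally, $\|\mathbf X-\mathbf Y\|=o(\|\mathbf Y\|)$ as $\|\mathbf Y\|\to\infty$, so $\lambda(\mathbf X)\sim\lambda(\mathbf Y)$. By (L2), $\log\Pr(S>s)\sim-s\sim\log\bar G(s)$, which gives (F). The gauge $\lambda$ is differentiable on $O$, so it is not a weighted max norm.

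The last statement of the theorem follows from Theorem 3.1(a). ∎

### Proof of Proposition 3.3

By hypothesis, $V$ contains no non-zero constant vector. So $1,\lambda_1,\dots,\lambda_d$ are linearly independent, $\mathbf b=\mathbf 0$, and $\mathbf c$ is unique.

Let $H_j^*$ be the maps (2), and let $\mathbf Y^*$ be the corresponding change of margins. By (A.9), $\mathbf Y^*$ satisfies (L1) with the same $\lambda$ and with constant exponent $c_0$.

Given margins as in Theorem 3.2(i), reduce to $g=\lambda$ as before. Put $\tilde H_j=(H_j^*)^{-1}\circ H_j$, so that $Y_j^*=\tilde H_j(X_j)$ and $\tilde H_j\sim\Psi$. Apply Lemma A.1 to $\mathbf Y^*$. The constant exponent can be absorbed in $\psi_r$, so Lemma A.4 applies with $\varepsilon_r=1/t$.

The maps $\Phi^v$ are now scalings. Hence there are numbers $A_r$, common to all $j$, such that
$$\tilde H_j(rx)=A_r\,rx+O(1)\quad\text{uniformly for }x\in[1/2,2].$$
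We finish with the dyadic argument of Hyers (1941). For $r\le r'\le2r$, comparing the two expressions for $\tilde H_j(r')$ gives $A_r-A_{r'}=O(1/r)$. Summing over dyadic scales gives $A_r=A+O(1/r)$ for a constant $A$.

So $\tilde H_j(x)=Ax+O(1)$, and $A>0$ because $\tilde H_j$ is unbounded. Therefore $H_j(x)=Ax+c_j\log x+O(1)$. Undoing the power transformation, and absorbing $A$ into the $a_j$, gives the result. ∎
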